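# A Short Proof That Transformers Translate Faithfully to D-RASP

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang et al. (2026) showed that a GPT-2-style Transformer with exactly linearizable layer norms can be rewritten as a D-RASP program, from which its residual stream is linearly recoverable. Their proof tracks one variable for each path through the network. We give a proof that stores the residual stream itself in a variable. Correctness then needs one algebraic fact: a matrix commutes with a weighted average. The argument establishes the full theorem, covers all biases, and requires no assumption on layer norm. For $L$ layers and $H$ heads, the program has $L(2H+4)+4$ lines, where the original has exponentially many. Under the original assumption, the path-based program follows from ours by the distributive law.

## 1 Introduction

Programming languages offer a way to say precisely what a Transformer computes. RASP (Weiss et al., 2021) models attention by selection and aggregation, and Tracr (Lindner et al., 2023) turns RASP programs into weights. Huang et al. (2026) go from weights to programs: they translate a trained model exactly into a dialect called D-RASP, and then prune the result. Hu (2026) has since applied this approach to pretrained language models.

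The exact translation is the main theorem of Huang et al. (their Theorem 3.2). Its proof enumerates paths of attention heads, attaches an ordered product of value matrices to each path, and introduces a selector for each pair of paths. An induction then checks that these pieces add up to the original attention logits and residual stream.

We observe that the theorem needs none of this decomposition. D-RASP can add vectors at a position, so a program can maintain the residual stream just as the model does. The invariant becomes *one variable equals the residual stream*, and the proof takes one paragraph. Paths remain useful for interpretation, and we recover them afterwards in an optional step.

**Outline.** Section 2 recalls D-RASP. Section 3 states the translation (Step 1) and its expansion into paths (Step 2), and Section 4 compares the two. Sections 5–7 cover related work, limitations and conclusions. Appendix B contains the complete proof of the theorem, and Appendix C justifies Step 2.

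## 2 Decompiled RASP (D-RASP)

We use the following part of the language of Huang et al. (2026). Fix a finite alphabet $\Sigma$ and a context size $T$. On an input $x\in\Sigma^N$ with $1\le N\le T$, an **activation variable** $v$ holds a vector $v(i)\in\mathbb R^{d(v)}$ at each position $i$. A **selector** $\alpha$ holds a number $\alpha(i,j)$ for each $j\le i$. Programs start from the one-hot variables
$$\mathtt{token}(i)=e_{x_i}\in\mathbb R^{|\Sigma|},\qquad \mathtt{pos}(i)=e_i\in\mathbb R^{T}.$$

**Selectors and Aggregation.** The line $\alpha=\mathtt{select}(\mathtt q{=}v,\mathtt k{=}w,\mathtt{op}{=}A)$ sets $\alpha(i,j)=v(i)^\top A\,w(j)$. If $\alpha$ is a selector or a sum of selectors, the line $u=\mathtt{aggregate}(\mathtt s{=}\alpha,\mathtt v{=}w)$ sets
$$u(i)=\sum_{j\le i}\frac{\exp\alpha(i,j)}{\sum_{k\le i}\exp\alpha(i,k)}\;w(j).$$

**Elementwise Operations.** For any function $f$, the line $v=\texttt{element\_wise\_op}(v_1,\dots,v_s,\mathtt{func}{=}f)$ sets $v(i)=f(v_1(i),\dots,v_s(i))$. We abbreviate this line as $v:=f(v_1,\dots,v_s)$.

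**Output.** The line $p=\mathtt{project}(\mathtt{inp}{=}v,\mathtt{op}{=}A)$ sets $p(i)=A\,v(i)\in\mathbb R^{|\Sigma|}$. The logits are a sum of such projections. The prediction applies $\Phi\in\{\mathtt{softmax},\mathtt{sigmoid}\}$ to the logits.

## 3 Translation Method

We consider GPT-2-style models, with absolute positional embeddings, causal softmax attention, and a layer norm before each sublayer and before the unembedding. Appendix B.1 gives the equations.

### 3.1 Step 1: From Transformers to Programs

Huang et al. work under the following hypothesis.

**Assumption 3.1 (Exact Linear Layer Norm Assumption, LLNA).** For each layer norm there is a constant $\gamma'$ such that every vector $y$ reaching that layer norm satisfies
$$\frac{y-\bar y}{\sqrt{\sigma^2(y)+\epsilon}}\,\gamma+\beta=(y-\bar y)\,\gamma'+\beta .$$

Under this hypothesis, their theorem makes three claims: some D-RASP program has the model's input–output map, the program is explicit in the parameters, and each layer's residual stream is a linear function of program variables. The following statement contains all three.

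**Theorem 3.2.** *Take any GPT-2-style transformer with $L$ layers and $H$ heads per layer, whether or not it satisfies LLNA. There is a D-RASP program such that:*

1. *It has the same logits and predictions as the transformer on every input.*
2. *It is given explicitly by the parameters and has $L(2H+4)+4$ lines.*
3. *The residual stream at each layer equals one of its variables.*

The proof is in Appendix B. The idea can be seen in a single one-head layer without layer norm or biases:

```
1. y0 := E token + P pos
2. s1  = select(q=y0, k=y0, op=Q^T K)
3. u1  = aggregate(s=s1, v=y0)
4. Y1 := y0 + V u1
5. m1 := MLP(Y1)
6. y1 := Y1 + m1
```

Line 2 computes the head's attention logits, so line 3 averages with the head's own weights. The model applies $V$ before averaging and the program applies it afterwards, which gives the same vector. The layer's output is again a single variable, so lines 2–6 can be repeated for the next layer.

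### 3.2 Step 2: Recovering the Path Variables

For pruning, Huang et al. use a feature of their construction that their theorem does not state: token and position information stays in the token and position bases as it passes through attention. We obtain this feature too.

**Corollary 3.3.** *Under Assumption 3.1, the program of Theorem 3.2 can be explicitly rewritten, without changing its logits, so that:*

1. *Its only elementwise operations are the $L$ MLP blocks, each applied to a linear combination of variables.*
2. *Apart from the outputs, its activation variables are $\mathtt{token}$, $\mathtt{pos}$, the MLP outputs, and their aggregates along sequences of heads in successively later layers.*
3. *The residual stream at each layer is a sum $\sum_v C_v\,v$ over these variables, with matrices $C_v$ independent of the input and position.*

Under LLNA, every elementwise line other than an MLP can be made linear. We substitute those lines into the lines that use them and multiply out. In the example, substituting line 1 turns line 2 into four selectors, one for each query–key pair from $\{\mathtt{token},\mathtt{pos}\}$, and turns line 3 into two aggregations. Appendix C gives the proof.

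## 4 Results

**What does the proof save?** The table compares our argument with Appendices B.1–B.4 of Huang et al.

| | Huang et al. (2026) | Theorem 3.2 |
|---|---|---|
| Invariant | residual stream is a sum over paths | residual stream is one variable |
| Recovery matrices | ordered products along paths | identity |
| Selectors per head | one per pair of paths | one |
| Attention logits | matched by expanding a double sum | equal by definition |
| Layer norm | assumed linear and absorbed | unrestricted |
| Attention biases | left out of the written proof | included |

**How large are the programs?** With one layer and one head, Step 1 gives 10 lines. Step 2 gives 13, as in the running example of Huang et al. With four layers and four heads, Step 1 gives 52 lines and Step 2 gives 331,699 (Appendix C).

## 5 Related Work

**Symbolic Representations of Transformers.** The correspondence of heads with select–aggregate pairs, and of MLPs with elementwise operations, goes back to Weiss et al. (2021). The language that makes it exact, and the theorem reproved here, are due to Huang et al. (2026). Their first pruning stage works with whole components, and the programs displayed by Hu (2026) name whole head outputs. Our contribution is to prove faithfulness without decomposing the residual stream at all.

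**Comparison to Disentangled Transformers.** The closest other proof we know is that of Nichani et al. (2024, Appendix A), who build on Friedman et al. (2023). They show that an attention-only transformer is equivalent to one that concatenates its head outputs. Their state has dimension $(|\Sigma|+T)(H+1)^l$ at layer $l$, and their induction carries a sequence of matrices that decode it into the residual stream. Their model has no MLPs or layer norms. Our proof covers both, and has no enlarged state or decoding matrices to construct.

**Path Expansions.** Separating a head into an attention pattern and a value map that commutes with it is due to Elhage et al. (2021), as is the expansion of a transformer into paths. Goldowsky-Dill et al. (2023) rewrite computation graphs to expose paths. Step 2 applies these ideas to D-RASP. Absorbing biases into a constant coordinate is a standard device.

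## 6 Discussion

The two steps show what each ingredient of the original construction is for. Exact simulation requires neither LLNA nor exponential size. Both enter only when the residual stream is separated into paths.

Our shorter program is not more interpretable, since its variables live in the model's own coordinates. It does not replace the pruning method of Huang et al. We also do not address their experiments or their separate comparison of D-RASP with C-RASP.

## 7 Conclusion

Faithful translation into D-RASP follows from keeping the residual stream in a variable and exchanging a matrix with an average. The path-based translation is the same program multiplied out.

## A FAQ

1. *Elementwise functions are arbitrary. Is the work hidden inside them?*

   No. One could abuse the language by averaging $\mathtt{token}\otimes\mathtt{pos}$ to encode the prefix and then running the whole model inside one function. That would translate none of the model's computation. Each of our functions is a linear map, one of the model's layer norms with a constant coordinate appended, or one of its MLP blocks. Each head is one `select` and one `aggregate`, with that head's attention weights. The original construction also has to assemble the residual stream inside an elementwise operation, in order to feed each MLP. We keep that vector for later use.

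2. *Why is LLNA stated only for vectors that reach the layer norm?*

   Layer norm is bounded, so it can agree with an affine map on all of $\mathbb R^d$ only if it is constant. Our wording is the weaker hypothesis, and so covers both readings. Theorem 3.2 uses neither.

## B D-RASP Construction

### B.1 Notation for Transformers

Let $E\in\mathbb R^{d\times|\Sigma|}$ and $P\in\mathbb R^{d\times T}$ be the embedding matrices. Let $\psi_l$ be the MLP block of layer $l$, including its layer norm. Let $\mathrm{LN}_l$ be the layer norm before attention in layer $l$, and $\mathrm{LN}_{L+1}$ the final one.

To write biases as matrix columns, put $\nu_l(y)=(\mathrm{LN}_l(y),1)\in\mathbb R^{d+1}$. For head $h$ of layer $l$, with head dimension $d_h$, collect its weights and biases as
$$Q_{l,h}=d_h^{-1/2}\,[\,W^Q\mid b^Q\,],\qquad K_{l,h}=[\,W^K\mid b^K\,],\qquad V_{l,h}=[\,W^OW^V\mid W^Ob^V+b^O/H\,].$$
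Here $b^O$ is the layer's output bias. It can be divided among the heads because each head's attention weights sum to one. Likewise, $U\in\mathbb R^{|\Sigma|\times(d+1)}$ is the unembedding matrix together with its bias, if any.

The transformer computes, for $l=1,\dots,L$,
$$
\begin{aligned}
y_i^{(0)}&=Ee_{x_i}+Pe_i, &&(1)\\
z_i^{(l)}&=\nu_l\big(y_i^{(l-1)}\big), &&(2)\\
a^{(l,h)}_{i,j}&=\operatorname{softmax}_{j\le i}\Big((z_i^{(l)})^\top Q_{l,h}^\top K_{l,h}\,z_j^{(l)}\Big), &&(3)\\
Y_i^{(l)}&=y_i^{(l-1)}+\sum_{h=1}^H\sum_{j\le i}a^{(l,h)}_{i,j}\,V_{l,h}\,z_j^{(l)}, &&(4)\\
y_i^{(l)}&=Y_i^{(l)}+\psi_l\big(Y_i^{(l)}\big). &&(5)
\end{aligned}
$$
The residual stream of layer $l$ is $Y^{(l)}$ before the MLP and $y^{(l)}$ after it. The logits are $U\nu_{L+1}(y_i^{(L)})$, and the prediction is $\Phi$ of the logits.

### B.2 Definition of the Translation

Program variables are set in typewriter font. Recall that "$:=$" denotes one elementwise operation.

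$$
\begin{array}{rll}
1.&\mathtt y_0:=E\,\mathtt{token}+P\,\mathtt{pos}\\[3pt]
&\text{for } l=1,\dots,L:\\
2.&\quad\mathtt z_l:=\nu_l(\mathtt y_{l-1})\\
3.&\quad\mathtt s_{l,h}=\mathtt{select}(\mathtt q{=}\mathtt z_l,\ \mathtt k{=}\mathtt z_l,\ \mathtt{op}{=}Q_{l,h}^\top K_{l,h})&(h=1,\dots,H)\\
4.&\quad\mathtt u_{l,h}=\mathtt{aggregate}(\mathtt s{=}\mathtt s_{l,h},\ \mathtt v{=}\mathtt z_l)&(h=1,\dots,H)\\
5.&\quad\mathtt Y_l:=\mathtt y_{l-1}+\sum_h V_{l,h}\,\mathtt u_{l,h}\\
6.&\quad\mathtt m_l:=\psi_l(\mathtt Y_l)\\
7.&\quad\mathtt y_l:=\mathtt Y_l+\mathtt m_l\\[3pt]
8.&\mathtt z_{L+1}:=\nu_{L+1}(\mathtt y_L)\\
9.&\mathtt{logits}=\mathtt{project}(\mathtt{inp}{=}\mathtt z_{L+1},\ \mathtt{op}{=}U)\\
10.&\mathtt{prediction}=\Phi(\mathtt{logits})
\end{array}
$$

The loop is unrolled. It contributes $2H+4$ lines per layer, and four lines lie outside it. No matrix or function in the program depends on the input or its length.

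### B.3 Proof of Theorem 3.2

**Theorem B.1 (Theorem 3.2, restated).** *On every input, the program of Appendix B.2 satisfies $\mathtt y_l(i)=y_i^{(l)}$ and $\mathtt Y_l(i)=Y_i^{(l)}$ at all layers and positions. It returns the transformer's logits and predictions.*

*Proof.* We use induction on $l$. Line 1 and (1) give $\mathtt y_0(i)=y_i^{(0)}$. Suppose that $\mathtt y_{l-1}(i)=y_i^{(l-1)}$ for all $i$. Then $\mathtt z_l(i)=z_i^{(l)}$ by line 2 and (2). So line 3 computes the argument of the softmax in (3), and line 4 averages with the weights $a^{(l,h)}_{i,j}$. Therefore
$$V_{l,h}\,\mathtt u_{l,h}(i)=V_{l,h}\sum_{j\le i}a^{(l,h)}_{i,j}\,z_j^{(l)}=\sum_{j\le i}a^{(l,h)}_{i,j}\,V_{l,h}\,z_j^{(l)}.$$
Line 5 and (4) now give $\mathtt Y_l(i)=Y_i^{(l)}$, and lines 6–7 and (5) give $\mathtt y_l(i)=y_i^{(l)}$. This completes the induction. Finally, lines 8–10 compute $U\nu_{L+1}(y_i^{(L)})$ and apply $\Phi$. ∎

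## C Expansion into Paths

This appendix is not needed for Theorem 3.2.

*Proof of Corollary 3.3.* By Assumption 3.1, there is a matrix $G_l$ such that $\mathrm{LN}_l(y)=G_ly+\beta_l$ on all vectors that occur. Since $\mathbf 1^\top\mathtt{token}(i)=1$, we may replace lines 2 and 8 by
$$\mathtt z_l:=\begin{bmatrix}G_l\\0\end{bmatrix}\mathtt y_{l-1}+\begin{bmatrix}\beta_l\\1\end{bmatrix}\mathbf 1^\top\mathtt{token}.$$
Every elementwise line except line 6 is now linear.

We read this program in order and write a new one. Throughout, each old activation variable is expressed as $w=\sum_v C_v\,v$ in terms of new variables, with constant matrices $C_v$. Each old selector is expressed as a sum of new selectors. Initially, $\mathtt{token}$ and $\mathtt{pos}$ stand for themselves.

- At a linear elementwise line, substitute the expressions for its inputs and collect terms, keeping those with zero coefficient. Write no new line.
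- At an MLP line with input $w$, write $\mathtt m_l:=\psi_l(\sum_v C_v\,v)$. The variable $\mathtt m_l$ then stands for itself.
- At a `select`, `aggregate` or `project` line with input $w$, write one line for each call on the right of the corresponding identity:
$$
\begin{aligned}
\mathtt{select}(w,w,A)&=\textstyle\sum_{v,v'}\mathtt{select}(v,v',\,C_v^\top AC_{v'}),\\
\mathtt{aggregate}(\alpha,w)&=\textstyle\sum_v C_v\,\mathtt{aggregate}(\alpha,v),\\
\mathtt{project}(w,A)&=\textstyle\sum_v\mathtt{project}(v,\,AC_v).
\end{aligned}
$$

The first identity is bilinearity, and the other two are linearity in $w$. D-RASP accepts sums of selectors in `aggregate` and sums of projections in the prediction. The new program is therefore valid and has the same logits. Claims 1 and 3 hold by construction.

For claim 2, let $S_l$ be the set of variables in the expression for $\mathtt y_l$. Then $S_0=\{\mathtt{token},\mathtt{pos}\}$. The expression for $\mathtt z_l$ uses exactly $S_{l-1}$, since this set contains $\mathtt{token}$. Writing $v^{(l,h)}$ for the aggregate of $v$ under head $(l,h)$, lines 4–7 give
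$$S_l=S_{l-1}\cup\{v^{(l,h)}:v\in S_{l-1},\ 1\le h\le H\}\cup\{\mathtt m_l\}.$$
This recursion generates exactly the variables in claim 2. ∎

**Remark C.1.** The set $S_L$ is the set of path variables of Huang et al. (2026, Appendix B.3). In their setting, biases are omitted and layer norms are absorbed, so the constant coordinate can be dropped. Line 5 then makes the coefficient of $v^{(l,h)}$ equal to $V_{l,h}$ times that of $v$, which yields their products along paths.

With $n_l=|S_l|$, we have $n_0=2$ and $n_l=(H+1)n_{l-1}+1$. The number of lines in the expanded program is
$$H\sum_{l=0}^{L-1}(n_l^2+n_l)+L+n_L+1 .$$
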